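# A short, corrected characterization of a class of privacy-preserving tracking problems

Claude

*Autonomous unpublished manuscript*

*Abstract*—In O'Kane's panda tracking problem, a robot must keep its uncertainty about a moving target between a privacy bound and a tracking bound. Zhang and Shell classified the one-dimensional instances through twelve lemmas and deduced an impossibility theorem in higher dimensions. We obtain the classification more briefly, by repeating one division step like Euclid's. The outcome agrees with theirs except on the instances they call boundary problems. There their statement needs correction, because the robot may have to divide its uncertainty into unequal parts. We determine exactly which initial states admit a strategy, by a recursion that is finite when the parameters are rational. For a robot confined to equal parts, a single dichotomy replaces their case analysis of boundary problems. Finally, a volume comparison proves their impossibility theorem in a few lines.

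## I. INTRODUCTION

Whatever a robot learns may be stolen from it, so there can be good reason to limit what it learns. In the scenario of O'Kane (2008), a robot follows a panda while poachers read all of its data. The set of locations consistent with the data must meet two demands:

1) it must stay small enough for the tracking to be useful;
2) it must stay large enough to be useless to the poachers.

When can both be met forever, and from which initial states? The main result of Zhang and Shell (2018), cited below as ZS, is an answer for every instance on a line. They reduce to strategies that cut the interval of uncertainty into equal parts. They then treat several parameter ranges separately, and the last of these, the *boundary problems*, needs four further cases.

We replace this analysis with one lemma. The winning condition is an inclusion between sumsets. A division with remainder either decides the inclusion or turns it into a smaller one of the same form. The first two divisions give the closed-form conditions of ZS, and the boundary problems need only more of the same step. The proofs are elementary and use no result of ZS.

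The classification cannot be proved exactly as printed, because the reduction to equal parts is false (Example 1). Theorem 1 gives the correct classification in the model that ZS define, with arbitrary cuts. Theorem 2 solves the equal-parts problem that their boundary analysis addresses. Theorem 3 contains their impossibility theorem in every dimension. The next section says where the ingredients come from.

## II. RELATED WORK

The planar problem is due to O'Kane (2008) and the one-dimensional model to Zhang and Shell (2016). From ZS we take the integer $a=\lceil\delta/r_t\rceil$, the three regions of Corollary 1, and the idea of pulling back a losing interval, used in Section V. Our comments and numbering refer to the arXiv text of ZS. Later work (Zhang, Shell and O'Kane, 2018) turns to planning under privacy stipulations. We know of no other proof or correction of the classification.

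The tools are standard in other settings. Describing safe states as a largest invariant set goes back to Bertsekas (1972). Lemma 2 is analogous to the induction of Rauzy (1979). Haberle and Wang (2020) describe a version of that induction, due to Boulanger and Ghazouani, for non-surjective affine maps on two intervals. Those methods concern orbits of a map, whereas here one length produces several. The proof of Lemma 2 unrolls a recursion as in Arden's rule and uses the rolling rule for fixed points (for the latter, see Davey and Priestley, 2002).

Equal parts give a piecewise affine map with a hole. Such maps without a hole are studied by Keener (1980) and by Laurent and Nogueira (2021), and following preimages until they leave the range is a familiar device there. Section VI adapts the volume argument of data-rate-limited control (Nair et al., 2007).

## III. FORMULATING THE ONE-DIMENSIONAL PROBLEM

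The robot's information state, or I-state, is the interval of possible locations of the panda. In each round the panda moves by at most $\delta/2$, so an I-state of length $x$ grows to length $x+\delta$. The robot then places $c$ set-points, which cut this interval into at most $c+1$ pieces of any lengths it chooses. Unwanted set-points go outside the interval. The piece containing the panda, which may be any of them, is the next I-state.

**Definition 1.** Fix a privacy bound $r_p$, a tracking bound $r_t$, and the parameters $\delta$ and $c$. A strategy *wins* if every I-state that can occur under it has length in $[r_p,r_t]$. The *winning set* $W$ consists of the initial lengths from which some strategy wins.

Classifying all instances means determining $W$. We assume throughout that $0<r_p\le r_t$ and $\delta>0$. (If $\delta=0$, never cutting wins. If $r_p=0$, then $c+1$ equal pieces win when $\delta\le cr_t$, and Lemma 1 covers the rest.)

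*Notation:* For $A\subseteq\mathbb R$, let $k*A$ be the set of sums of $k$ elements of $A$, with repetition allowed. Let $A^+=A\cap[0,\infty)$.

The set $W$ is the largest $A\subseteq[r_p,r_t]$ such that

$$A+\delta\subseteq\bigcup_{k=1}^{c+1}k*A. \tag{1}$$

Indeed, every piece cut by a winning strategy is again winning, so $W$ satisfies (1). Conversely, if $A$ satisfies (1), the robot can keep all lengths in $A$ forever.

## IV. PRIVACY-PRESERVING TRACKING

### A. Roadmap of technical results

| Question | In ZS | Here |
|---|---|---|
| A panda too fast to track | Lemma 4 | Lemma 1 |
| Which cuts are needed | Lemmas 1, 2, Theorem 1 | Theorem 1 (corrected) |
| Conditions in closed form | Lemmas 3, 5–7 | Corollary 1 |
| Boundary problems | Lemmas 8–12 | Theorem 1, or Theorem 2 for equal parts (corrected) |
| Higher dimensions | Lemma 13, Theorem 3 | Theorem 3 |

Our three theorems are proved independently of one another.

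### B. Equal parts do not suffice

**Example 1.** Let $(r_p,r_t,\delta,c)=(3,5,2,1)$. The set $\{3,4,5\}$ satisfies (1), because

$$3+2=5,\qquad 4+2=3+3,\qquad 5+2=3+4.$$

With equal parts, the only legal moves are $3\mapsto5$ and $x\mapsto(x+2)/2\in[3,3.5]$ for $x\in[4,5]$. An endless play would have to visit $3$, and then $3\mapsto5\mapsto3.5$ leaves no legal move. So equal parts lose from every initial length.

This contradicts Lemma 1 and Theorem 1 of ZS. Their argument replaces the pieces by their average, but an average of winning lengths need not be winning.

### C. A division step

We first remove the instances in which the sensor is too weak.

**Lemma 1.** *If $\delta>cr_t$, no strategy maintains the tracking bound.*

*Proof:* Suppose one does, and let $M\le r_t$ be the supremum of the lengths that can occur. Then $M+\delta\le(c+1)M$, so $\delta\le cr_t$. ∎

Next we rewrite (1). With $t=r_t-r_p$, $Y=A-r_p$ and $y=x-r_p$,

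$$x+\delta\in(j+1)*A\iff t-y\in(t+\delta)-jr_p-(j+1)*Y. \tag{2}$$

On the right, both the offsets and the numbers of summands form arithmetic progressions in $j$. The following definition keeps that feature.

**Definition 2.** A *system* $\sigma=(s,t,e,m,n,d)$ consists of reals $s$, $t\ge0$, $e>0$ and integers $m,n\ge1$, $d\ge0$, with $s>mt$ and $e+dt>t$. Its *blocks* $B_j$ and its operators $F$ and $G$ act on subsets of $[0,\infty)$ by

$$B_j(Y)=\bigl(s-je-(m+jd)*Y\bigr)^+,\qquad F(Y)=\bigcup_{j\ge0}B_j(Y),\qquad G(X)=(t-n*X)^+.$$

A *solution* is a set $Y\subseteq[0,t]$ with $Y\subseteq GF(Y)$. The operators are monotone, so the union $S(\sigma)$ of all solutions is a solution.

The system that corresponds to (2) is

$$\sigma_0=(r_t-r_p+\delta,\ r_t-r_p,\ r_p,\ 1,\ 1,\ 1).$$

**Lemma 2.** *Given a system $\sigma$, put*

$$q=\Bigl\lceil\frac{s-mt}{e+dt}\Bigr\rceil,\qquad k=m+(q-1)d,\qquad t'=s-qe,\qquad e'=t'+e-kt.$$

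*(i) If $t'<0$, then $S(\sigma)=\varnothing$.*

*(ii) If $nt'\ge\min(t,e')$, then $S(\sigma)=[0,t]$.*

*(iii) Otherwise $\sigma'=(t,\,t',\,e',\,n,\,k+d,\,nk-1)$ is a system and, writing $F',G'$ for its operators, $S(\sigma)=F'(S(\sigma'))$.*

*In every case, $S(\sigma)$ remains a solution when $F$ is replaced by $B_{q-1}\cup B_q$.*

*Proof:* The choice of $q$ gives $q\ge1$, $e'>0$ and $t'\le(k+d)t$. For $Y\subseteq[0,t]$,

$$B_{q-1}(Y)=e'+k*(t-Y),\qquad B_q(Y)=\bigl(t'-(k+d)*Y\bigr)^+.$$

In particular, $B_q([0,t])=[0,t']$ when $t'\ge0$.

In case (ii), take $Y=[0,t]$. These two blocks together contain $[0,t']\cup[e',e'+t]$. Their $n$-fold sums therefore cover $[0,nt']\cup[e',e'+t]\supseteq[0,t]$, which settles this case.

In the other cases $t'<e$. This is clear in (i), and in (iii) we have $e=e'-t'+kt>t>t'$. So the blocks with $j>q$ are empty. The blocks with $j<q-1$ lie at or above $e'+e+dt>t$, so $G$ ignores them. This proves the last assertion, and shows that every solution $Y$ satisfies

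$$t-Y\subseteq n*\bigl(Z\cup(e'+k*(t-Y))\bigr),\qquad\text{where }Z=B_q(Y).$$

Substitute this inclusion into itself. An element of $t-Y$ is a sum of $n$ terms, and any term outside $Z$ can be replaced by $e'$ plus $nk$ new terms of the same two kinds. All terms are nonnegative, so at most $t/e'$ replacements are possible. After the last one, every term is in $Z$. Hence

$$t-Y\subseteq\bigcup_{j\ge0}\Bigl(je'+\bigl(n+j(nk-1)\bigr)*Z\Bigr). \tag{3}$$

In case (i), $Z$ is empty, and so $Y$ is empty.

In case (iii), $\sigma'$ is a system because $t>nt'$ and $e'>t'\ge0$. We have $G'=B_q$, and (3) says that $Y\subseteq F'(Z)$. Thus $Z=G'(Y)\subseteq G'F'(Z)$, so $Z$ solves $\sigma'$ and $Y\subseteq F'(S(\sigma'))$.

For the converse we undo the substitution. We claim that every $Z\subseteq[0,t']$ satisfies

$$F'(Z)\subseteq G\bigl(Z\cup FF'(Z)\bigr). \tag{4}$$

Let $y\in F'(Z)$, so that $t-y$ is $je'$ plus $n+j(nk-1)$ elements of $Z$. If $j=0$, then $y\in G(Z)$. If $j\ge1$, set aside $n-1$ elements and one copy of $e'$. Form $k-1$ groups of $n$ elements, and a last group consisting of $(j-1)e'$ and the remaining $n+(j-1)(nk-1)$ elements. Each group has sum at most $t$, so its sum lies in $t-F'(Z)$. The $k$ groups and the spare $e'$ thus add up to an element of $B_{q-1}F'(Z)$. Together with the $n-1$ elements set aside, this proves (4).

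For $Z=S(\sigma')$ we have $Z\subseteq G'F'(Z)\subseteq FF'(Z)$. So (4) shows that $F'(Z)$ solves $\sigma$. ∎

### D. Main results

Starting from $\sigma_0$, put $\sigma_{i+1}=\sigma_i'$ for as long as case (iii) holds. Write $t_i,e_i,F_i,G_i$ for the data of $\sigma_i$, and set

$$Y^N=F_1F_2\cdots F_N([0,t_N]),\qquad Y^0=[0,t_0].$$

Only finitely many blocks of a system are nonempty, so $Y^N$ is an explicit finite union of closed intervals, some of which may be points.

**Theorem 1.** *(Complete characterization) Let $0<r_p\le r_t$, $\delta>0$ and $a=\lceil\delta/r_t\rceil$. If $a>c$, then $W=\varnothing$. If $a\le c$, one of the following holds.*

1) *The recursion stops in case (i), and $W=\varnothing$.*
2) *It stops at $\sigma_N$ in case (ii), and $W=r_p+Y^N\ne\varnothing$.*
3) *It never stops, and $W=r_p+\bigcap_NY^N\ne\varnothing$.*

*From any length in $W$, the robot can win by always cutting into $a$ or $a+1$ pieces with lengths in $W$. The recursion stops if $r_p,r_t,\delta$ are rational, and it takes $O(1+\log r_t)$ steps if they are integers.*

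*Proof:* Lemma 1 covers $a>c$, so let $a\le c$. By (1) and (2), $W-r_p$ solves $\sigma_0$. Conversely, $\sigma_0$ has $q=a$. By the last assertion of Lemma 2, the set $r_p+S(\sigma_0)$ satisfies (1) using only $a$ or $a+1$ pieces. This gives the strategy and shows that $W=r_p+S(\sigma_0)$.

Lemma 2 now yields the formulas in 1) and 2). Nonemptiness in 2) passes from $\sigma_N$ back to $\sigma_0$, since $S(\sigma')\subseteq G'F'(S(\sigma'))=G'(S(\sigma))$.

While the recursion runs, $t_{i+2}<t_{i+1}$ and $t_{i+2}\le t_i-e_{i+1}<t_i-t_{i+1}$. Hence $t_{i+2}<t_i/2$. For integer data the $t_i$ are nonnegative integers, which gives the bound on the steps. Rational data can be scaled to integers.

Finally, suppose the recursion never stops. For $-1\le i\le N$ put $Y_i^N=F_{i+1}\cdots F_N([0,t_N])$. These compact sets decrease with $N$, because $F_{N+1}$ takes values in $[0,t_N]$. We claim that

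$$Y_i^{N+1}\subseteq G_i(Y_{i-1}^N)\qquad(0\le i\le N+1). \tag{5}$$

For $i=N+1$, both sides equal $[0,t_{N+1}]$. Assume (5) for $i+1$. Since $G_{i+1}$ is a block of $F_i$, it gives

$$Y_{i+1}^{N+1}\subseteq Y_{i-1}^N. \tag{6}$$

Then (4) gives $Y_i^{N+1}\subseteq G_i(Y_{i+1}^{N+1}\cup Y_{i-1}^{N+1})\subseteq G_i(Y_{i-1}^N)$, which proves the claim.

At $i=0$, (5) reads $Y^{N+1}\subseteq G_0F_0(Y^N)$. Only finitely many blocks and summands are involved, so by compactness $\bigcap_NY^N$ solves $\sigma_0$. It contains $S(\sigma_0)$ by Lemma 2, and so equals it. It is nonempty because (6) gives $Y_0^N\supseteq Y_2^{N+1}\supseteq\dots\supseteq Y_{2N}^{2N}\ni0$. ∎

The three parameter regions of ZS can be read from the first two steps.

**Corollary 1.** *Suppose $a\le c$, and put $\alpha=ar_t-\delta$ and $\beta=(a+1)r_p-\delta$.*

1) *(Under-constrained) If $\beta\le\max(r_p,\alpha)$, then $W=[r_p,r_t]$.*
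2) *(Over-constrained) If $\beta>\max(r_p,\alpha)$, and either $\beta>r_t$ or $\alpha<r_p$, then $W=\varnothing$.*
3) *(Boundary) Otherwise $r_p\le\alpha<\beta\le r_t$, and $W$ misses $(\alpha,\beta)$.*

*Proof:* For $\sigma_0$ we have $n=1$, $t=r_t-r_p$, $t'=r_t-\beta$ and $e'=r_t-\alpha$. So 1) is case (ii). In 2), either $t'<0$, or the next step has remainder at most $t-e'=\alpha-r_p<0$. In 3), a length $x\in(\alpha,\beta)$ has $ar_t<x+\delta<(a+1)r_p$, so no cut is legal. ∎

Part 1) is Lemmas 3 and 5 of ZS, part 2) is their Lemma 6, and part 3) is their Lemma 7. Their statements on sensing power are calculations with these regions. The regions are unchanged, and we do not repeat those calculations.

**Example 2.** For the data of Example 1 the recursion is

$$(4,2,3,1,1,1)\to(2,1,2,1,2,0)\to(1,0,1,2,1,1),$$

ending in case (ii). Then $F_2(\{0\})=\{0,1\}$ and $F_1(\{0,1\})=\{0,1,2\}$, so $W=\{3,4,5\}$.

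The first example of ZS has $(r_p,r_t,\delta,c)=(76,101.3,227,4)$. The recursion ends in case (ii) at $\sigma_1=(25.3,24.3,24.4,1,4,2)$, so $W=[76,76.9]\cup[77,101.3]$.

## V. BOUNDARY PROBLEMS WITH EQUAL PARTS

Theorem 1 already covers every boundary problem. This section recovers the boundary results of ZS under the restriction they need.

### A. A single dichotomy

Let $E\subseteq W$ be the winning set of a robot that must cut into equal parts. If $W$ is empty or an interval, averaging the pieces is legitimate and $E=W$. So assume $a\le c$ and $r_p\le\alpha<\beta\le r_t$.

These inequalities give $\delta<ar_p$ and $r_t<2r_p$. Hence $(a-1)r_t<x+\delta<(a+2)r_p$ for every $x\in[r_p,r_t]$, and a legal cut has $a$ or $a+1$ pieces. The first choice requires $x\le\alpha$ and the second $x\ge\beta$. The robot is therefore forced to follow the map

$$f(x)=\begin{cases}(x+\delta)/a,&x\in[r_p,\alpha],\\ (x+\delta)/(a+1),&x\in[\beta,r_t].\end{cases}$$

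Put $u=f(r_p)$ and $v=f(r_t)$. The two branches have images $[u,r_t]$ and $[r_p,v]$, which lie in $[r_p,r_t]$ because $(a-1)r_t<\delta\le ar_t$. Neither branch expands, so the images have total length less than $r_t-r_p$. Thus $v<u$.

Let $H_0=(\alpha,\beta)$ and $H_{j+1}=f^{-1}(H_j)$.

**Theorem 2.** *In a boundary problem there is a first index $N$ for which $H_N$ meets $(v,u)$, and $N<(r_t-r_p)/(\beta-\alpha)$. If $H_N\subseteq(v,u)$, the winning set for equal parts is*

$$E=[r_p,r_t]\setminus(H_0\cup\dots\cup H_N)\ne\varnothing.$$

*Otherwise $E=\varnothing$.*

*Proof:* The set $H_j$ consists of the lengths from which play is stuck after exactly $j$ moves. So the $H_j$ are disjoint, and $E$ is the complement of their union. If $H_j$ is an open interval missing $(v,u)$, it lies in the image of one branch, and $H_{j+1}$ is an open interval at least as long. Hence $N$ exists and $(N+1)(\beta-\alpha)\le r_t-r_p$.

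If $H_N\subseteq(v,u)$, then $H_{N+1}$ is empty. The formula for $E$ follows, and $r_p\in E$ since only open subintervals of $[r_p,r_t]$ were removed.

Otherwise the interval $H_N$ contains $u$ or $v$, so $r_p$ or $r_t$ is outside $E$. But a nonempty $E$ contains both. To see this, note that $E$ is compact, since $f$ is continuous on a compact domain. The orbit of $\mu=\min E$ stays in $[\mu,r_t]$. Starting from $r_p$ with the same numbers of pieces lowers each length by at most $\mu-r_p$, so $r_p\in E$. The same argument with $\max E$ gives $r_t\in E$. ∎

### B. Interpretation

In the notation of ZS, their Lemma 10 and the first part of their Lemma 12 describe chains that end inside $(v,u)$ at $N=p-1$ and $N=2p-1$. Their Lemmas 9 and 11 describe chains that capture $r_p$ or $r_t$.

The second part of their Lemma 12 declares the remaining cases impossible, and it fails even for equal parts. Take $(r_p,r_t,\delta,c)=(14.9,29,7,1)$. Then $H_1=(15,15.8)$ divides $[r_p,v]=[14.9,18]$ into parts of lengths $0.1$ and $2.2$. The ratio exceeds their threshold of $2$, yet the cycle

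$$15\mapsto22\mapsto29\mapsto18\mapsto25\mapsto16\mapsto23\mapsto15$$

wins. Theorem 2 detects this, with $H_5=(18,21.2)\subseteq(v,u)=(18,21.9)$.

## VI. BEYOND ONE-DIMENSIONAL TRACKING

Now let the panda move in $\mathbb R^D$, by any vector of length at most $\delta/2$ per round. The tracking bound requires each I-state to fit in a ball of diameter $r_t$. ZS use the orthant sensor, which has $2^D$ readings, and prove impossibility by simulating it on a line. It is enough to count the readings.

**Theorem 3.** *(Impossibility) Suppose the sensor has at most $K$ possible readings in each round, and $\delta>(K^{1/D}-1)r_t$. Then no strategy maintains the tracking bound from any nonempty initial I-state. In particular, with the orthant sensor, every problem with $r_p<r_t<\delta$ is unsolvable in every dimension.*

*Proof:* Suppose a strategy maintains the bound. Let $M$ be the supremum of the volumes (outer measures) of the I-states that can occur. It is finite by the tracking bound. It is positive because $K$ such I-states cover a ball of diameter $\delta$.

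Take an I-state $\theta$ that can occur, and put the origin at the center of a ball of diameter $r_t$ containing it. From $z\in\theta$ the panda may move by $(\delta/r_t)z$. So its possible locations after the move include the dilate $(1+\delta/r_t)\theta$, and at most $K$ new I-states cover these locations. Hence $(1+\delta/r_t)^DM\le KM$, contrary to the hypothesis. ∎

This implies Theorem 3 of ZS, whose argument needs $\delta>Dr_t$.

## VII. CONCLUSION AND FUTURE WORK

One division step, repeated, determines the winning initial states of the one-dimensional panda tracking problem. Two consecutive numbers of pieces always suffice, as ZS claimed, but the pieces cannot always be equal. In higher dimensions, Theorem 3 gives only a necessary condition for success. A classification there would have to control the shape of the I-state as well as its size.
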